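# The support of $\phi_p$-optimal designs at the lower end of Kiefer's class

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $\phi_p$-optimal design is nonsingular for every $p>-1$, whereas for $p=-1$ it usually has a single support point. We determine where the other points lie as $p$ decreases to $-1$. For $n$ candidates in $\mathbb R^m$, a pivoting rule of cost $O(nm^2)$ gives a delimitation of the support that, unlike that of Pronzato (2013), requires no trial design. For almost every candidate set and all $p$ close enough to $-1$, the optimal design has exactly $m$ support points, namely the pivots. We also obtain the asymptotic weights, with or without ties. The normalized gradient at the optimum converges to the matrix of the lexicographically smallest enclosing ellipsoid. This convergence extends to polynomial regression on an interval but not to all compact sets, and we give a sharp condition for it.

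**Keywords:** approximate design; optimum design; support points; saturated design; enclosing ellipsoid

## 1 Introduction and motivation

Let $\mathscr X$ be a compact set that spans $\mathbb R^m$, $m\ge2$, with $x$ and $-x$ regarded as the same point. For a finite measure $\xi$, write $M(\xi)=\int xx^\top\xi(\mathrm dx)$. A design is a probability measure on $\mathscr X$. It is $\phi_p$-optimal, in the sense of Kiefer (1974), when it maximizes
$$\phi_p(\xi)=\Big[\tfrac1m\operatorname{tr}M^{-p}(\xi)\Big]^{-1/p}.$$

At $p=-1$ the criterion is proportional to the trace, and all the mass goes to the longest vectors of $\mathscr X$. Typically there is only one of them. For $p>-1$, however, an optimal design must have at least $m$ support points. We ask how many points there are when $p$ is close to $-1$, where they lie, and what weights they receive. The limiting criterion gives no indication, since the additional points carry no mass in the limit.

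Harman and Pronzato (2007) derived an inequality satisfied by the support points of $D$-optimal designs, and Pronzato (2013) extended it to $p\in(-1,\infty)$. The upper end of the class, $E$-optimality, was treated by Harman and Rosa (2019). Further tests for linear criteria are due to Pronzato and Sagnol (2021) and Sagnol and Pronzato (2023). All these tests start from an approximate solution and exclude points. Near $p=-1$, the test of Pronzato (2013) needs that solution to be exponentially accurate in $1/(p+1)$; see Remark 1. We show that in this range the support can be computed directly. We know of no earlier description of this limit.

Two older ideas are related to our construction. Selecting at each step the point farthest from the span of those already selected is the pivoting of Businger and Golub (1965). It is used as a design heuristic by Galil and Kiefer (1980); see also Harman and Rosa (2020). Our rule rescales these distances point by point, which changes the selection and makes it exact.

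Lexicographic minimization goes back to the strict approximation of Rice (1962), and was applied to singular values by Young (1986) and Ziętak (1995). Best $\ell_q$ approximations from a subspace converge to the strict one as $q\to\infty$ (Descloux, 1963), but this may fail for convex sets (Egger and Huotari, 1989). These results do not decide our problem, in which the eigenvectors vary and both behaviours occur.

Section 2 collects the properties that we need. Section 3 gives the pivoting rule and the main results, Section 4 contains examples, and Section 5 concludes. The longer proofs are in the appendix.

## 2 Basic properties of $\phi_p$-optimal designs and ellipsoids

Throughout, $p\in(-1,0)$ and
$$r=p+1\in(0,1),\qquad q=-\frac{p}{p+1}=\frac1r-1 .$$
Thus $p\downarrow-1$ means $r\to0$ and $q\to\infty$.

We use the following classical facts (Kiefer, 1974; Pukelsheim, 1993; see also Pronzato, 2013, Sect. 2). The optimal matrix $M_*$ is unique and nonsingular, and some optimal design has at most $m(m+1)/2$ support points. By the Equivalence Theorem, a nonsingular design $\xi$ is optimal if and only if $x^\top M^{-r}(\xi)x\le\operatorname{tr}M^{-p}(\xi)$ on $\mathscr X$. Equality then holds on its support.

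Let $\xi_p^*$ be optimal and put
$$t_*=\operatorname{tr}M_*^{-p},\qquad A_p=M_*^{-r}/t_*,\qquad \nu_p=t_*^{1/r}\,\xi_p^*.$$
For $A\succ0$, let $\mathscr E(A)=\{x:x^\top Ax\le1\}$. Then $\mathscr E(A_p)$ contains $\mathscr X$, the support points lie on its boundary, and
$$M(\nu_p)=A_p^{-1/r},\qquad \nu_p(\mathscr X)=\operatorname{tr}A_p^{-q}.\tag{1}$$

**Lemma 1.** *Let $A\succ0$. For every finite measure $\mu$ carried by $\mathscr E(A)$,*
$$\operatorname{tr}A^{-q}\ge(q+1)\operatorname{tr}M^{1-r}(\mu)-q\,\mu(\mathbb R^m).\tag{2}$$
*Whether or not $\mathscr E(A)$ contains $\mathscr X$,*
$$q\int(1-x^\top Ax)\,\nu_p(\mathrm dx)\le\operatorname{tr}A^{-q}-\operatorname{tr}A_p^{-q}.\tag{3}$$

*Proof.* In an eigenbasis of a matrix $M\succeq0$, Jensen's inequality gives $(A^{-q})_{ii}\ge A_{ii}^{-q}$. The weighted arithmetic–geometric mean inequality then gives
$$\operatorname{tr}A^{-q}+q\operatorname{tr}(AM)\ge(q+1)\operatorname{tr}M^{1-r}.$$
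Take $M=M(\mu)$ for (2). Take $M=M(\nu_p)$ and use (1) for (3). ∎

By (3), $A_p$ minimizes $\operatorname{tr}A^{-q}$ subject to $\mathscr E(A)\supset\mathscr X$. This is the duality recalled by Pronzato (2013, Sect. 5). The minimizer is unique by strict convexity. It therefore inherits the orthogonal symmetries of $\mathscr X$ and, for fixed $p$, depends continuously on $\mathscr X$ in the Hausdorff metric. Comparison with an enclosing ball shows that the matrices $A_p$, $q\ge1$, remain in a compact set of positive definite matrices.

Two matrix facts will be used repeatedly.

- The Löwner–Heinz inequality: $0\prec M\preceq M'$ implies $M^{-r}\succeq M'^{-r}$.
- Interlacing: the $j$th largest semi-axis of a central section of an ellipsoid is at most the $j$th largest semi-axis of the ellipsoid.

## 3 The support of $\phi_p$-optimal designs for $p$ close to $-1$

### 3.1 A pivoting rule

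Start with $V_0=\{0\}$ and $D_0\equiv1$, and write $\Pi_k$ for the orthogonal projector onto $V_k$. At step $k\ge1$, put
$$y_k(x)=\frac{(I-\Pi_{k-1})x}{\sqrt{D_{k-1}(x)}}\quad(x\in\mathscr X\setminus V_{k-1}),\qquad a_k=\sup_x\|y_k(x)\| .$$
Let $W_k$ be spanned by the vectors of norm $a_k$ in the closure of the range of $y_k$, and let $P_k$ be the orthogonal projector onto $W_k$. Set
$$V_k=V_{k-1}\oplus W_k,\qquad D_k(x)=D_{k-1}(x)-\|P_kx\|^2/a_k^2 .$$
Stop at the step $L\le m$ for which $V_L=\mathbb R^m$, and define
$$G=\sum_{k=1}^L a_k^{-2}P_k .$$

By induction, the inequality $\|y_k\|\le a_k$ gives
$$D_k(x)\ge\|(I-\Pi_k)x\|^2/a_k^2,\qquad x\in\mathscr X.\tag{4}$$
Hence each step is well defined and $a_{k+1}\le a_k$. Since $D_L(x)=1-x^\top Gx$, we also have $\mathscr X\subset\mathscr E(G)$.

The points with $\|y_k(x)\|=a_k$ are the *pivots of level $k$*. They form a subset $\mathscr P_k$ of $V_k\setminus V_{k-1}$. The pivots of all levels are exactly the points of $\mathscr X$ on the boundary of $\mathscr E(G)$.

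We call $\mathscr X$ *regular* if $\mathscr P_1\cup\dots\cup\mathscr P_k$ spans $V_k$ for each $k$. In that case $a_1>\dots>a_L$, because (4) is strict outside $V_k$. Every finite set is regular. For $n$ points, updating the residuals and the $D_k$ costs $O(nm^2)$ operations in total.

We say that there are *no ties* when each $\mathscr P_k$ consists of one point. This holds for Lebesgue-almost every $n$-tuple of points. Indeed, once the earlier pivots are fixed, $\|y_k(x)\|^2$ is a nonconstant rational function of $x$, so its level sets are null.

**Lemma 2.** *Among the ellipsoids $\mathscr E(A)$ containing $\mathscr X$, $\mathscr E(G)$ is the only one whose decreasing list of semi-axes is lexicographically smallest.*

*Proof.* Suppose that the list of $\mathscr E(A)\supset\mathscr X$ does not exceed that of $\mathscr E(G)$. Assume inductively that $Av=Gv$ for $v\in V_{k-1}$. The restriction $A'$ of $A$ to $V_{k-1}^\perp$ satisfies $A'\succeq a_k^{-2}I$, since otherwise the list of $\mathscr E(A)$ would be the larger one.

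Containment gives $y^\top A'y\le1$ on the closure of the range of $y_k$. Every vector of norm $a_k$ in that closure therefore belongs to the kernel of $A'-a_k^{-2}I$. Thus $A$ and $G$ agree on $V_k$. ∎

### 3.2 A delimitation that requires no design

Let $\mathscr X$ be regular and write $z(x)=G^{1/2}x$. Choose pivots $x_1,\dots,x_m$ such that, for each $k$, the first $\dim V_k$ of them span $V_k$. Let $Z$ be the matrix with unit columns $z(x_1),\dots,z(x_m)$, and define
$$\kappa=\frac{m}{\lambda_{\min}(Z^\top Z)},\qquad \gamma=\min_{0\le k<L}\ \inf_{x\in\mathscr X\setminus V_k}D_k(x),\qquad K=2\Big(\frac\kappa\gamma\Big)^{L}\log\frac{em}{\gamma}.$$
These constants do not depend on $p$. We have $\kappa\ge m$ and $\gamma\le1$, and $\gamma>0$ when $\mathscr X$ is finite.

**Theorem 1.** *If $\mathscr X$ is regular and $\gamma>0$, then for every $p\in(-1,0)$*
$$[1-K(p+1)]\,G\preceq A_p\preceq[1+K(p+1)]\,G.\tag{5}$$
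*In particular, no $\phi_p$-optimal design has a support point $x$ such that*
$$x^\top Gx<\frac1{1+K(p+1)} .$$

For finite $\mathscr X$, let $\sigma\in(0,1]$ be the smallest value of $1-x^\top Gx$ over the points that are not pivots, with $\sigma=1$ if there are none.

**Corollary 1.** *Let $\mathscr X$ be finite, and compute $K$ from the set of pivots alone. If $p+1\le\sigma/K$, every $\phi_p$-optimal design is supported on pivots. If there are also no ties, the optimal design is unique and its support is exactly $\{x_1,\dots,x_m\}$.*

*Proof.* The set of pivots gives the same $G$ as $\mathscr X$. By (5), its matrix $A_p$ satisfies $x^\top A_px\le(1+\sigma)(1-\sigma)<1$ at every other point of $\mathscr X$. By the Equivalence Theorem it is also the matrix $A_p$ of $\mathscr X$, and the other points are excluded. Without ties, nonsingularity requires all $m$ pivots, and $M_*$ determines their weights. ∎

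**Remark 1.** The test of Pronzato (2013, Th. 2) removes $x$ when $x^\top M^{-r}x/t$ falls below a threshold. Here $M=M(\xi)$ and $t=\operatorname{tr}M^{-p}$. Put $\alpha=\lambda_{\min}(M^{-p})/t$ and $\epsilon=\max_{x\in\mathscr X}x^\top M^{-r}x-t$. When $t_*$ is unknown, the equation defining the threshold shows that it is at most
$$\frac{\alpha}{\alpha+(1+\epsilon/t)^{-p}-1}.$$
Near $p=-1$, the threshold thus stays away from zero only if $\epsilon/t=O(\alpha)$. By (5), the value of $\alpha$ at the optimum is of order $(a_L/a_1)^{2q}$.

### 3.3 The optimal weights

Let $\mathscr X$ be finite and write $z_k(x)=P_kx/a_k$. For nonnegative weights $v$ on $\mathscr P_k$, consider the operator on $W_k$
$$Q_k(v)=\sum_{x\in\mathscr P_k}v(x)\,z_k(x)z_k(x)^\top .$$
Define successively the convex functions
$$F_k(v)=\operatorname{tr}\big[Q_k(v)\log Q_k(v)-Q_k(v)\big]+\sum_{x\in\mathscr P_k}v(x)\sum_{j<k}z_j(x)^\top(\log Q_j^*)\,z_j(x),$$
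where $Q_j^*$ is the value of $Q_j(v)$ at a minimizer of $F_j$. The proof of the next theorem shows that $Q_j^*$ exists, is unique and is positive definite. Finally, put $v_p(x)=a_k^{-2q}\nu_p(\{x\})$ for $x\in\mathscr P_k$.

**Theorem 2.** *Let $\mathscr X$ be finite.*

*(i) As $p\downarrow-1$, the weights $v_p$ remain bounded, and each of their limit points minimizes $F_k$ on every level $k$. Moreover,*
$$G^{-1/2}A_pG^{-1/2}=I-(p+1)\bigoplus_k\log Q_k^*+o(p+1).$$

*(ii) Suppose that there are no ties, and let $\rho=\max_k a_{k+1}/a_k<1$. There is a constant $K'$, depending only on $Z$, with the following property. For any $p\in(-1,0)$ such that $K'\rho^q\le\sigma$, the optimal design is unique, its support is $\{x_1,\dots,x_m\}$, and*
$$|v_p(x_k)D_{k-1}(x_k)-1|\le K'\rho^q,\qquad k=1,\dots,m.$$
*In particular, $\xi_p^*(\{x_k\})\sim(a_k/a_1)^{2q}/D_{k-1}(x_k)$ as $p\downarrow-1$.*

Ties are thus resolved by a sequence of maximum-entropy problems. Without ties, the pivoting rule supplies the asymptotic weights as well as the support.

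**Remark 2.** Part (ii) does not require $p$ to be close to $-1$. Multiply the $W_k$-component of every candidate by $d_k$, where $d_1\ge\dots\ge d_m>0$. This replaces $a_k$ by $d_ka_k$ and leaves the choice of pivots, $Z$ and $\sigma$ unchanged. For any fixed $p\in(-1,0)$, the pivots therefore form the optimal support once these scales are sufficiently separated.

### 3.4 Infinite design spaces

Whenever $A_p\to G$, the support points can accumulate only at pivots. For infinite $\mathscr X$ one usually has $\gamma=0$, and a different argument is needed.

A $C^\infty$ curve $x(s)$ on a compact interval is an *extended Chebyshev system* if the derivatives $x^{(l)}(s_i)$, $0\le l<l_i$, are linearly independent whenever the $s_i$ are distinct and $\sum_i l_i=m$. Polynomial regression, with any smooth positive weight function, is an example.

**Theorem 3.**

*(i) If $\mathscr X$ is the image of an extended Chebyshev system, then $A_p\to G$ as $p\downarrow-1$, whether or not $\mathscr X$ is regular.*

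*(ii) Fix $a_1>\dots>a_m>0$. The convergence $A_p\to G$ holds for every regular compact set for which $\mathscr E(G)$ has these semi-axes if and only if*
$$a_k^2\le a_{k-1}\,a_m\qquad\text{for }2\le k\le m-1.\tag{6}$$
*If (6) fails, there is such a set, countable and without ties, for which $A_p$ has no limit.*

## 4 Examples

**Example 1.** Take $x(s)=(1,s,s^2)^\top$ on $[-1,1]$, as in Example 1 of Pronzato (2013). The optimal design has weights $\tau,1-2\tau,\tau$ at $-1,0,1$, so we may restrict $\mathscr X$ to these points.

The first level consists of $s=\pm1$, with $a_1^2=3$. The second is $s=0$, with $D_1=5/6$ and $a_2^2=3/5$. In the basis $(1,0,1)^\top/\sqrt2$, $(0,1,0)^\top$ of $W_1$, stationarity of $F_1$ gives $Q_1^*=\operatorname{diag}(2^{1/3},2^{-2/3})$. Stationarity of $F_2$ then gives $Q_2^*=2^{-1/15}$. By Theorem 2,
$$1-2\tau\sim2^{8/5}\,5^{-1/(p+1)}.$$
At $p=-1/2$ this expression equals $0.12$, and the exact value is $0.1$. Since $Q_1^*\ne I$, the order $p+1$ of the error in (5) cannot be improved.

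**Example 2.** For polynomial regression of degree $m-1$ on an interval, $1-x(s)^\top A_px(s)$ has degree $2m-2$. It is nonnegative on the interval and has at least $m$ zeros there. These must be the two endpoints and $m-2$ double interior zeros. By Theorem 3(i), they converge, with multiplicities, to the zeros of $1-x(s)^\top Gx(s)$.

For the quadratic model on $[0,1]$, the first pivot is $s=1$. The next two steps give
$$\|y_2\|^2=\frac{6(1-s^3)}{(2+s)(4+s+s^2)},\qquad \|y_3\|^2=\frac{3s(1-s)}{2(1+s)(2+s)},$$
with maxima at $0$ and $(\sqrt3-1)/2$ respectively. The interior support point therefore tends to $(\sqrt3-1)/2$. Ordinary pivoting, without the factors $D_k$, would select $1/2$.

For the cubic model on $[-1,1]$, the first pivots are $\pm1$. Then $\|y_2\|$ is an increasing function of $(1-s^4)/(3+2s^2+s^4)$, so $0$ is a pivot. The two interior support points are symmetric, and hence both tend to $0$.

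**Example 3.** For uniformly distributed candidates, the pivoting rule can be analysed exactly, and the range of $p$ in Corollary 1 turns out to have the right order.

**Proposition 1.** *Let $\mathscr X$ consist of $n\ge m$ independent uniform points in the unit ball, and put $a_0=1$. The variables*
$$(a_k/a_{k-1})^{(m-k+1)(n-k+1)},\qquad k=1,\dots,m,$$
*are independent and uniform on $[0,1]$. For fixed $m$ and $p=p_n\in(-1,0)$, the probability that the optimal support is the set of pivots tends to $1$ if $n(p_n+1)\to0$, and to $0$ if $n(p_n+1)\to\infty$.*

## 5 Extensions and conclusions

Near the lower end of Kiefer's class, the support of an optimal design on a generic finite set is obtained by $m$ passes through the candidates. Through the duality of Section 2, the results also describe the enclosing ellipsoid that minimizes the sum of the $2q$th powers of its semi-axes, for large $q$.

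We have not optimized the dependence of $K$ on $m$. For smooth models in several factors, Theorem 3 proves convergence only under the assumptions of part (ii), and weaker ones may suffice. The pivoting rule relies on the elementary information matrices having rank one, so multiresponse models would need a different construction.

## Appendix

Write $B=G^{-1/2}A_pG^{-1/2}$, so that $x^\top A_px=z(x)^\top Bz(x)$.

**Proof of Theorem 1.** Put
$$\omega_k=a_k^{-2q}\,\nu_p(\mathscr X\setminus V_{k-1})>0,\qquad\theta_k=\max_{j\le k}(1-\omega_j^{-r})_+,\qquad\theta_0=0 .$$
In (i) we bound $B$ on $V_k$ in terms of $\theta_k$. In (ii) we use this to bound $\theta_{k+1}$.

(i) For $x\in\mathscr X\cap V_k$, the inequality $\|z(x)\|\le1$ gives $xx^\top\preceq\sum_{j\le k}a_j^2P_j$. Integrating, we obtain $M(\nu_p)\preceq\sum_j a_j^{2/r}\omega_jP_j$. By (1) and the Löwner–Heinz inequality, $B\succeq\sum_j\omega_j^{-r}P_j$.

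The quadratic form $B-(1-\theta_k)I$ is thus nonnegative on $V_k$. Its value is at most $\theta_k$ at each of the vectors $z(x_i)$ that span $V_k$. The sum of the corresponding matrices $z(x_i)z(x_i)^\top$ dominates $\lambda_{\min}(Z^\top Z)\Pi_k$. The trace of the form on $V_k$ is therefore at most $\kappa\theta_k$, and
$$(1-\theta_k)\|z\|^2\le z^\top Bz\le(1+\kappa\theta_k)\|z\|^2,\qquad z\in V_k.\tag{7}$$

(ii) We claim that, for $0\le k<L$,
$$\theta_{k+1}\le r\log(em/\gamma)+(\kappa/\gamma)\,\theta_k.\tag{8}$$
Put $u=1-\kappa\theta_k/\gamma$. The claim is trivial if $u\le0$. Otherwise, consider
$$A=\Pi_kA_p\Pi_k+(1-r)u\sum_{j>k}a_j^{-2}P_j .$$
On $\mathscr X\cap V_k$ we have $x^\top Ax\le1$. For $x\in\mathscr X\setminus V_k$, write $D=D_k(x)\ge\gamma$. By (7),
$$1-x^\top Ax\ge1-(1+\kappa\theta_k)(1-D)-(1-r)uD\ge ruD\ge ru\gamma .$$
By interlacing,
$$\operatorname{tr}A^{-q}\le\operatorname{tr}A_p^{-q}+m\,[(1-r)u]^{-q}a_{k+1}^{2q}.$$
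Since $qr=1-r$, inequality (3) yields $\omega_{k+1}\le(m/\gamma)[(1-r)u]^{-1/r}$. Hence
$$\omega_{k+1}^{-r}\ge(\gamma/m)^r(1-r)u\ge1-r\log(m/\gamma)-r-\kappa\theta_k/\gamma,$$
which proves (8).

As $\kappa/\gamma\ge2$, iterating (8) gives $\theta_L\le2r(\kappa/\gamma)^{L-1}\log(em/\gamma)$. Then (7) with $k=L$ gives (5). The last assertion follows because $x^\top A_px=1$ at support points. ∎

**Proof of Theorem 2.**

(i) For small $r$, Corollary 1 shows that only pivots carry mass. The preceding proof gives $\omega_k\le(1-Kr)^{-1/r}$, so $v_p$ is bounded. Take a sequence along which $v_p\to v$, and put $Q=\bigoplus_kQ_k(v)$. This matrix commutes with $G$.

For $x\in\mathscr P_k$,
$$a_k^q\,G^{1/(2r)}x=\sum_{j\le k}(a_k/a_j)^qz_j(x)\to z_k(x).$$
Consequently $G^{1/(2r)}M(\nu_p)G^{1/(2r)}\to Q$. For any $\eta>0$, the Löwner–Heinz inequality eventually gives $B\succeq(Q+\eta I)^{-r}$. Since $B\preceq e^{Kr}I$, it follows that $Q\succeq e^{-K}I$. For small $\eta$ we then also have $B\preceq(Q-\eta I)^{-r}$ eventually. Thus
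$$(B-I)/r\to-\log Q.$$

At a pivot, $\|z\|=1$ and $z^\top Bz\le1$, with equality if $v_p(x)>0$. In the limit, $z^\top(\log Q)z\ge0$, with equality if $v(x)>0$.

Suppose that $Q_j(v)=Q_j^*$ for $j<k$. For $x\in\mathscr P_k$, the quantity $z^\top(\log Q)z$ is then $\partial F_k/\partial v(x)$. So $v$ satisfies the Kuhn–Tucker conditions and minimizes $F_k$. By strict convexity of $Q\mapsto\operatorname{tr}Q\log Q$, all minimizers have the same $Q_k$. Induction on $k$ completes the proof.

(ii) In this part, the constants in $O(\cdot)$ depend only on $Z$, and $\rho^q$ is small. Use an orthonormal basis adapted to the $W_k$, in which $Z$ is upper triangular with $Z_{kk}=D_{k-1}(x_k)^{1/2}$.

For $h\in[-\frac12,\frac12]^m$, put $\tau_k=1+rh_k$. Uniformly in $r$, the number $\tau_k^{-1/r}$ lies in $[e^{-1/2},2]$ and equals $1+O(|h_k|)$. Let $\mu_h$ give mass $a_k^{2q}\tau_k^{-1/r}/Z_{kk}^2$ to $x_k$. With $\Lambda=\operatorname{diag}[(a_k^2/\tau_k)^{1/r}]$, we have
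$$M(\mu_h)=\Lambda^{1/2}UU^\top\Lambda^{1/2},\qquad U_{jk}=\frac{Z_{jk}}{Z_{kk}}\Big(\frac{a_k}{a_j}\Big)^q\Big(\frac{\tau_j}{\tau_k}\Big)^{1/(2r)} .$$
Thus $U=I+O(\rho^q)$, and the Löwner–Heinz inequality gives
$$B_h:=G^{-1/2}M^{-r}(\mu_h)G^{-1/2}=I+r\operatorname{diag}(h)+O(r\rho^q).$$

The $m$ equations $z(x_k)^\top B_hz(x_k)=1$ therefore read $Rh=e(h)$. Here $R_{kj}=Z_{jk}^2$ is a nonsingular triangular matrix, and $e$ is continuous with $e=O(\rho^q)$. Brouwer's theorem, applied to $h\mapsto R^{-1}e(h)$, gives a solution $h=O(\rho^q)$.

For this solution and $K'$ large enough, $B_h\preceq(1+K'\rho^q)I\preceq(1+\sigma)I$. Hence $x^\top M^{-r}(\mu_h)x$ equals $1$ at the pivots and is smaller than $1$ elsewhere on $\mathscr X$. By the Equivalence Theorem, the normalization of $\mu_h$ is optimal. It is unique as in Corollary 1, and $\nu_p=\mu_h$. Finally,
$$v_p(x_k)D_{k-1}(x_k)=\tau_k^{-1/r}=1+O(\rho^q).\qquad∎$$

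**Proof of Theorem 3(i).** Let $A$ be a limit of $A_p$ along a sequence $p\downarrow-1$. Then $A\succ0$ and $\mathscr E(A)\supset\mathscr X$. Let $b_1>b_2>\cdots$ be the distinct semi-axes of $\mathscr E(A)$. Let $U_k$ be the sum of the eigenspaces belonging to $b_1,\dots,b_k$, with $U_0=\{0\}$. We first describe $U_k$ and then compare $A$ with $G$.

Fix $k$ and let $d=\dim U_k$. Choose $\nu_p$ with at most $m(m+1)/2$ support points. We claim that $d$ of these points span a subspace that converges to $U_k$. This is clear if $d=m$.

If $d<m$, the Cauchy–Binet formula gives
$$\textstyle\bigwedge^dM(\nu_p)=\sum_Jw_Jw_J^\top,\qquad w_J=\bigwedge_{x\in J}\nu_p(\{x\})^{1/2}x,$$
where $J$ runs over the $d$-subsets of the support. Let $\lambda_1\ge\lambda_2$ be the two largest eigenvalues of this matrix. By (1), $\lambda_2/\lambda_1=[b_{k+1}/b_k+o(1)]^{2/r}\to0$, and the leading eigenvector represents a subspace that tends to $U_k$.

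The number of terms is bounded, so the largest $\|w_J\|^2$ is at least a fixed fraction of $\lambda_1$. The component of this $w_J$ orthogonal to the leading eigenvector has squared norm at most $\lambda_2$. The claim follows.

Along a subsequence, the parameters of these $d$ points converge to distinct values $s_i$ with multiplicities $l_i$. Taking divided differences and using the Chebyshev property, we find
$$U_k=\operatorname{span}\{x^{(l)}(s_i):0\le l<l_i\}.$$
In particular, $\operatorname{dist}(x(s),U_k)=O(|s-s_i|^{l_i})$.

The nonnegative function $1-x(s)^\top A_px(s)$ has $l_i$ zeros tending to $s_i$. At least $l_i-1$ of them are interior, and hence multiple. By Rolle's theorem,
$$1-x(s)^\top Ax(s)=O(|s-s_i|^{2l_i-1}).$$

Assume now that $G$ and $A$ agree on $U_{k-1}$. Let $\hat A$ equal $A$ on $U_{k-1}$ and $b_k^{-2}I$ on its orthogonal complement. Lexicographic minimality of $G$ gives $\Delta=G-\hat A\succeq0$. Since $A-\hat A$ vanishes on $U_k$,
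$$\|\Delta^{1/2}x(s)\|^2\le1-x(s)^\top Ax(s)+x(s)^\top(A-\hat A)x(s)=O(|s-s_i|^{2l_i-1}).$$
The derivatives of $\Delta^{1/2}x(s)$ of order less than $l_i$ therefore vanish at $s_i$. Thus $\Delta$ vanishes on $U_k$, so $G$ and $A$ agree there. By induction, $A=G$. ∎

**Proof of Theorem 3(ii).** In (a) we show that (6) is sufficient. In (b) we define a family of sets for use when (6) fails, and in (c) and (d) we choose its parameters.

(a) Let $b_1\ge\dots\ge b_m$ now denote the semi-axes of $\mathscr E(A_p)$, and fix $1\le k\le m-1$. In a basis adapted to the $W_j$, solve the triangular system
$$\sum_{l=j}^kZ_{jl}^2\,\mu_l=a_j^{2q},\qquad j\le k.$$
Back substitution gives $\mu_l\sim a_l^{2q}/Z_{ll}^2>0$ as $q\to\infty$. The measure $\mu$ with mass $\mu_l$ at $x_l$ has total mass $\sum_{j\le k}a_j^{2q}$.

On $V_k$, the matrix $M(\mu)$ has diagonal entries $a_j^{2q+2}$. Its entries $(i,j)$ with $i<j$ are $O(a_j^{2q})$. Its leading block of order $j-1$ dominates a constant multiple of $a_{j-1}^{2q}I$. Taking a Schur complement shows that the smallest eigenvalue of the leading block of order $j$ is at least
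$$a_j^{2q+2}\big[1-O\big((a_j/a_{j-1})^{2q}\big)\big],$$
with no error term for $j=1$. The same bound then holds for the $j$th largest eigenvalue of $M(\mu)$.

Apply (2) to the section of $\mathscr E(A_p)$ by $V_k$. Interlacing and (6) give
$$\sum_{j\le k}b_j^{2q}\ge\sum_{j\le k}a_j^{2q}-O(q\,a_m^{2q}).$$
Since $\operatorname{tr}A_p^{-q}\le\operatorname{tr}G^{-q}$, we obtain $b_{k+1}^{2q}=O(q\,a_{k+1}^{2q})$. This also holds for $k=0$. Thus $\limsup b_j\le a_j$ for every $j$, and by Lemma 2 every limit point of $A_p$ is $G$.

(b) Suppose that (6) fails at $k$, and write $(a,b,c)=(a_{k-1},a_k,a_m)$, so that $c<b^2/a$. It suffices to work in these three coordinates. Indeed, we can place one point of norm $a_i$ on each remaining axis, and the problem then splits by reflection symmetry.

We describe points by their coordinates $z=\operatorname{diag}(a,b,c)^{-1}x$. Put $u(t)=(t,1,0)^\top/\sqrt{1+t^2}$ and $t_j=j/(j+1)$. Let $\mathscr X$ consist of $e_1$, $u(1)$, $e_3$ and the pairs
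$$\sqrt{1-2h_j^2}\;u(t_j)\pm h_je_3,\qquad j\ge1,$$
where $\frac12\ge h_j\downarrow0$. This set is compact and lies in the unit ball. Only $e_1$, $u(1)$ and $e_3$ are on the sphere. They are the successive pivots, and $G=\operatorname{diag}(a,b,c)^{-2}$.

Write $\delta=(b/a)^{2q}$ and $\chi=1-b^2/a^2$. We take $h_j^2=(b/a)^{2q_j}/q_j$, where $q_j$ increases rapidly.

(c) Fix $j$ and consider $q=q_j$. The terms $o(1)$ below tend to zero as $q_j\to\infty$ and do not depend on the other $h_l$. Put $t=t_{j+1}$, $\vartheta=\chi t\delta$ and
$$A'=G^{1/2}\begin{pmatrix}1&-\vartheta&0\\-\vartheta&1+2\vartheta t&0\\0&0&1\end{pmatrix}G^{1/2}.$$
At $u(s)$, the middle matrix has quadratic form $1+2\vartheta(t-s)/(1+s^2)$. Hence $x^\top A'x\le1+2\delta$ on the first $j$ pairs, and $x^\top A'x\le1$ on the rest of $\mathscr X$.

The eigenvalues of $A'$ are $a^{-2}[1-\vartheta^2/\chi+O(\vartheta^3)]$, $b^{-2}[1+2\vartheta t+O(\vartheta^2)]$ and $c^{-2}$. As $c^{2q}=o(\delta b^{2q})$,
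$$\operatorname{tr}A'^{-q}=a^{2q}+b^{2q}-q\delta b^{2q}\,[\chi t_{j+1}^2+o(1)].\tag{9}$$

For a lower bound, give mass $a^{2q}-t_j^2b^{2q}$ to the first pivot. Give mass $(1+t_j^2)b^{2q}/(1-2h_j^2)$ to the midpoint of pair $j$, which belongs to $\mathscr E(A_p)$. The total mass is $a^{2q}+b^{2q}+O(\delta b^{2q}/q)$, and the nonzero block of the information matrix is
$$\begin{pmatrix}a^{2q+2}&t_j\,a\,b^{2q+1}\\t_j\,a\,b^{2q+1}&b^{2q+2}\end{pmatrix}.$$
Its eigenvalues are $a^{2q+2}+\zeta$ and $b^{2q+2}-\zeta$, where $\zeta\sim t_j^2\delta b^{2q+2}$. Then (2) gives
$$\operatorname{tr}A_p^{-q}\ge a^{2q}+b^{2q}-q\delta b^{2q}\,[\chi t_j^2+o(1)].\tag{10}$$

Insert (9) and (10) in (3), with $A=A'$. The $\nu_p$-mass of the first $j$ pairs is then at least
$$\tfrac12b^{2q}\,[\chi(t_{j+1}^2-t_j^2)-o(1)].$$
Each of these points has third coordinate at least $ch_j$ in absolute value. For large $q_j$ it follows that $M(\nu_p)_{33}\ge C_j(b^2/a)^{2q}/q$, where $C_j>0$ does not depend on $q_j$.

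By symmetry, $e_3$ is an eigenvector of $A_p$. Using (1), we conclude that for $q_j$ large enough
$$(A_p)_{33}\le(a/b^2)^2+1/j\qquad\text{at }q=q_j.\tag{11}$$

(d) Let $\mathscr X_j$ be obtained by setting $h_l=0$ for all $l>j$. This set is regular, has the same $G$, and has $\gamma>0$. By Theorem 1, there is $q_j'>q_j$ at which its matrix $A_p$ is within $1/j$ of $G$.

Choose $q_{j+1}>q_j'$ large enough for (c) to apply. By continuity in the Hausdorff metric, we can also make it so large that restoring the $h_l$, $l>j$, changes $A_p$ at $q_j'$ by at most $1/j$. Then $A_p\to G$ along $(q_j')$. Along $(q_j)$, inequality (11) holds, and $(a/b^2)^2<c^{-2}=G_{33}$. Hence $A_p$ has no limit. ∎

**Proof of Proposition 1.** The largest norm $a_1$ is such that $a_1^{mn}$ is uniform. Given the first pivot $a_1e_1$, the other points are independent and uniform in the ball of radius $a_1$. Write each of them as
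$$x=a_1te_1+\sqrt{1-t^2}\,y,\qquad y=y_2(x).$$
Then $t$ has density proportional to $(1-t^2)^{(m-1)/2}$. The vector $y$ is independent of $t$ and uniform in the ball of radius $a_1$ in $e_1^\perp$.

The remaining steps apply the same rule to the $n-1$ vectors $y$. Induction gives the stated law of the $a_k$. It also shows that the law of $Z$, in the basis of successive axes, does not depend on $n$. Finally, it shows that given the pivots, the other points are independent and uniform in $\mathscr E(G)$.

Compute $B$ for the set of pivots alone, and let $\eta$ be the fraction of the unit ball on which $z^\top Bz>1$. By the Equivalence Theorem, the probability of interest is $\mathbb E(1-\eta)^{n-m}$. Theorem 1 gives $1-\eta\ge(1+Kr)^{-m/2}$, where $K$ is a function of $Z$. The probability therefore tends to $1$ when $nr\to0$.

Suppose that $nr\to\infty$, and put $\lambda=\lambda_{\max}(B)-1\ge0$. Since $z(x_k)^\top Bz(x_k)=1$ for all $k$, the nonnegative definite matrix $(1+\lambda)I-B$ has trace at most $\kappa\lambda$. Thus $u^\top Bu\ge1+\lambda/2$ for every unit vector $u$ whose angle with the leading eigenvector has squared sine at most $1/(2\kappa)$. It follows that $\eta\ge C(Z)\min(\lambda,1)$ with $C(Z)>0$. It remains to show that $n\lambda\to\infty$ in probability.

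The cosine of the angle between $x_1$ and $x_2$ is at least $|Z_{12}|$ in absolute value. The matrix $M(\nu_p)$ has the same eigenvalues as the Gram matrix of the weighted pivots. Its condition number is therefore at least $(1+|Z_{12}|)/(1-|Z_{12}|)$. By (1), whenever $\kappa\lambda<1$,
$$r\log\frac{1+|Z_{12}|}{1-|Z_{12}|}\le\log\frac{1+\lambda}{1-\kappa\lambda}+2\log\frac{a_1}{a_m}.$$
The last term is $O_P(1/n)$ by the first part. The variable $Z_{12}$ is almost surely nonzero, and the joint law of $Z_{12}$ and $\kappa$ does not depend on $n$. Hence $n\lambda\to\infty$ in probability, and $\mathbb E(1-\eta)^{n-m}\to0$. ∎
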